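# Convergence Exponents of Exact Consensus under Impulsive Channel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a network can converge to the exact average of measurements in $[0,1]$. In each round every node broadcasts one peak-limited real number, and each neighbour receives it with independent additive noise. The noise is Gaussian or has a Lipschitz log-density, so it need not have a mean. Algorithms may use the graph, the noise law, shared randomness and unlimited computation. Let $R$ be the best exponent of almost sure convergence.

At fixed power we prove that $R\le\frac12\log\log d+O(1)$ on every connected graph of large maximum degree $d$. If the characteristic function of the noise decays no faster than polynomially, as for Laplace and two-sided Pareto noise, then $R=(\frac12+o(1))\log\log N$ on the complete graph with $N$ nodes. For Cauchy, other symmetric stable, and Gaussian noise, our lower bound on that graph is $(\frac12-o(1))\log\log\log N$. As the power $\rho$ tends to zero on a large complete graph, $R/(\rho J)$ lies between constant multiples of $\sqrt{N/\log N}$ and $\sqrt N$, where $J$ is the Fisher information of the noise.

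## I. Introduction

In a sensor network without a fusion center, the nodes must compute the average of their measurements by exchanging messages with their neighbours. Their transmit power is limited, and the links may carry impulsive noise. Dasarathan, Tepedelenlioğlu, Banavar and Spanias [1] handled both difficulties with a recursion that uses bounded nonlinearities at the transmitter and the receiver. It converges at rate $t^{-1/2}$ to a random value whose mean is the desired average. Its asymptotic covariance is governed by the algebraic connectivity $\lambda_2$ of the graph and is limited by the Fisher information of the noise. Their work leaves open how noise and topology limit the *best* algorithm on the same channel.

Related stochastic approximation methods also have polynomial rates [2]–[5]. Coding gives faster convergence on erasure links [6], including exponential convergence [7], so the quantity to determine is the exponent. The general converses known to us bound it by cut capacities [8], [9]. Matching results exist for some networks without broadcast [10]. In the model of [1], however, many receivers hear the same real number with independent noises. If they could pool their observations freely, a complete graph would have an exponent of order $\log N$ at fixed power and $N\rho J$ at low power. Decoding each link separately gives an exponent that does not grow with $N$.

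In this paper we show that neither is the right order. For noise that is Gaussian or has a Lipschitz log-density, and for algorithms that know the graph and the noise law and share randomness, we prove the following.

1. At fixed power, the exponent is at most $\frac12\log\log d+O(1)$ on every connected graph of large maximum degree $d$ (Theorem 1). Arbitrary coding, relaying and feedback are allowed.
2. If the characteristic function of the noise decays no faster than polynomially, complete graphs and ring lattices attain this bound to leading order, including the constant $\frac12$ (Theorem 2 and Corollary 1).
3. In the low-power limit, the exponent of a large complete graph is $\rho J\sqrt N$, up to a factor $\sqrt{\log N}$ and a constant that depends on the noise (Theorem 3).

The closest converse technique is that of Liu and Özgür [11], which builds on [12], [13]. They use reverse hypercontractivity to improve the cut-set bound for a channel with one relay. We combine this idea with a way of splitting non-Gaussian links and an averaging argument over sources that remains valid under feedback. The binary noisy broadcast model is studied in [14], [15], and [15] pools the noisy sums heard by different receivers. The double logarithm in those papers is a different quantity: it counts the rounds needed to exchange one bit per node. Our algorithms use linear computation codes [16], [17], Riesz products [18] and Fourier deconvolution [19].

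Section II collects the tools and Section III describes the model. Section IV contains the theorems and their proofs. Section V evaluates them for common noise laws, and Section VI concludes.

### Notations and Conventions

Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $\mathrm{KL}$ is relative entropy. The symbol $\|x\|$ is the distance from $x$ to the nearest integer. The letters $c,C$ denote positive absolute constants, and $C'$ denotes a constant that depends only on the noise law and the power. Their values may change between occurrences. Node $i$ of the graph $\mathbb G$ has neighbour set $\mathbb N_i$ and degree $d_i$. We write $d=\max_i d_i$, and $\mathbb K_N$ for the complete graph.

## II. Review of Entropy Inequalities and Riesz Products

We use the chain rule, data processing, and Pinsker's inequality $\|\nu-P\|_1^2\le2\,\mathrm{KL}(\nu\|P)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. For every event $\mathcal E$,
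$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2.\tag{1}$$

Let $Z,Z'$ be independent standard Gaussian vectors and let $0<\tau<1$. For a bounded $F\ge0$ with $\mathrm EF(Z)=1$, put $UF(z)=\mathrm EF(\sqrt\tau z+\sqrt{1-\tau}Z')$. Borell's reverse hypercontractive inequality [20] and Gaussian entropy contraction [21] state that
$$\mathrm E\log UF\ge\frac{\log \mathrm EF^{1-\tau}}{1-\tau},\qquad \mathrm E[UF\log UF]\le\tau\,\mathrm E[F\log F].\tag{2}$$

Let $\omega_1,\dots,\omega_D$ be distinct numbers of the form $\pi3^n/A$, with integers $n\ge0$. For any phases $\phi_l$, the Riesz product
$$\frac1{2A}\prod_{l=1}^D\bigl(1+\cos(\omega_lu-\phi_l)\bigr),\qquad |u|\le A,\tag{3}$$
is a probability density under which $\mathrm Ee^{\mathrm i\omega_lu}=\frac12e^{\mathrm i\phi_l}$ for every $l$. This follows by expanding the product, because the sums $\sum_l\epsilon_l\omega_l$ with $\epsilon_l\in\{0,\pm1\}$ are distinct.

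Finally, the angle between complex numbers $z$ and $z_0\ne0$ satisfies
$$\angle(z,z_0)\le\pi|z-z_0|/|z_0|.\tag{4}$$

## III. Sensing and Channel Model

### A. Sensing Model

Each of the $N\ge2$ nodes holds a measurement $x_i(0)\in[0,1]$. Every node must learn $\bar x=N^{-1}\sum_ix_i(0)$.

### B. Channel Model

The channel is that of [1]. In round $t=1,2,\dots$, node $j$ broadcasts $u_j(t)\in[-A,A]$, where $\rho=A^2$ is the peak power. Each $i\in\mathbb N_j$ receives
$$y_{ij}(t)=u_j(t)+n_{ij}(t).$$
The noise samples are i.i.d. over rounds and ordered pairs. They have density $p$, characteristic function $\chi$ and Fisher information $J=\int p'^2/p$. We write $P_u$ for the law of $u+n$.

## IV. Exact Consensus with Impulsive Communication Noise

### A. Admissible Algorithms and the Convergence Exponent

**Assumptions**

**(A1) Graph:** $\mathbb G$ is undirected and connected.

**(A2) Noise:** Either $p>0$ and $\log p$ is $\Lambda$-Lipschitz, or $p$ is the $\mathcal N(0,\Lambda^{-2})$ density. We put $s=\rho\Lambda^2$.

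**(A3) Algorithm:** The signal $u_i(t)$ is a measurable function of $x_i(0)$, of what node $i$ received before round $t$, and of a shared random seed. The state $x_i(t)$ may also depend on what it receives in round $t$. The seed is independent of the measurements and the noise. These functions may depend on $i$, $t$, $\mathbb G$, $p$ and $\rho$.

The *convergence exponent* $R(\mathbb G)$ is the supremum of the numbers $r$ for which some algorithm satisfies, for every vector of measurements,
$$\limsup_{t\to\infty}\frac1t\log\max_i|x_i(t)-\bar x|\le-r\quad\text{almost surely.}$$
The network is held fixed in this limit.

### B. A Result on Splitting a Noisy Link

A *splitting* is a pair of Markov kernels $K(dz|u)$ and $W(dy|z)$ whose composition is $P_u$ for every $|u|\le A$. For a sequence $u\in[-A,A]^T$, the symbols $K_u$, $P_u$ and $W$ denote the corresponding products. Write
$$WF(z)=\int F(y)\,W(dy|z),\qquad \mathrm{Ent}\,F=\int F\log F\,dP_u .$$
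We need splittings in which $z$ carries little information about $u$, while $z$ and $y$ are only weakly dependent given $u$.

**Lemma 1.** *Let (A2) hold. For every $\eta\in(0,1]$ there is a splitting with the following properties.*

*(a) For every $T$, every $u\in[-A,A]^T$ and every bounded probability density $F$ with respect to $P_u$,*
$$-\int\log WF\,dK_u\le\eta\,\mathrm{Ent}\,F,\tag{5}$$
$$\int WF\log WF\,dK_u\le\tfrac\eta2\,\mathrm{Ent}\,F.\tag{6}$$

*(b) For every $m\ge1$ there is a probability measure $Q_m$ such that $I_m(\eta):=\sup_{|u|\le A}\mathrm{KL}(K(\cdot|u)^{\otimes m}\|Q_m)$ satisfies*
$$I_m(\eta)\le C\log(1+ms/\eta),\qquad I_2(\eta)\le\tfrac12\log(1+s/\eta)+C.\tag{7}$$
*At each point, the density $dK(\cdot|u)^{\otimes m}/dQ_m$ is bounded in $u$.*

*Proof.* **Gaussian noise.** Put $\tau=\eta/2$. Let $z=u+\mathcal N(0,\tau\Lambda^{-2})$ and $y=z+\mathcal N(0,(1-\tau)\Lambda^{-2})$. Jensen's inequality gives $\log\int F^{1-\tau}dP_u\ge-\tau\,\mathrm{Ent}\,F$, so (2) implies (a). The choice $Q_m=\mathcal N(0,\tau\Lambda^{-2}\mathbf I+\rho\mathbf 1\mathbf 1^{\mathrm T})$ gives $I_m(\eta)\le\frac12\log(1+ms/\tau)$, with a density continuous in $u$. This proves (b).

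**Lipschitz log-density: construction.** Put $\gamma=8\sqrt{s/\eta}$, $M=\lceil2\gamma\rceil$ and $\kappa=\gamma/M\le\frac12$. Partition $[-A,A]$ into $M$ cells of length $\ell=2A/M$. Suppose that $u$ lies in the cell with endpoints $\alpha$ and $\alpha+\ell$. Let $z=(v,\sigma)$, where $v$ is uniform on this cell and $\sigma\in\{\pm1\}$ has conditional mean $\kappa\,\mathrm{sgn}(u-v)$. Note that $v$ identifies the cell. With $p_v(y)=p(y-v)$, define
$$W(y|v,\sigma)=\frac{p_\alpha(y)+p_{\alpha+\ell}(y)}2+\frac{\sigma\ell}{2\kappa}\,\partial_vp_v(y).$$
This integrates to one in $y$. Its average over $z$ is
$$\frac{p_\alpha+p_{\alpha+\ell}}2+\frac12\int_\alpha^{\alpha+\ell}\mathrm{sgn}(u-v)\,\partial_vp_v\,dv=p_u .$$
Let $w(z,y)=W(y|z)/p_u(y)$ and $\theta=\Lambda\ell/\kappa=\sqrt\eta/4$. By (A2),
$$|w-1|\le e^\theta-1+\tfrac12\theta e^\theta\le2\theta=:\varepsilon\le\tfrac12 .$$
Hence $W$ is a probability density and $(K,W)$ is a splitting.

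**Proof of (a).** Let $\nu=FP_u$, and let $\nu_t$ be the conditional law of $y_t$ given $y_1,\dots,y_{t-1}$ under $\nu$. Write $w_t$ for the function $w$ at input $u_t$, and set
$$\mu_t(z)=\int(w_t(z,y)-1)\,\nu_t(dy)=\int(w_t(z,y)-1)\,(\nu_t-P_{u_t})(dy).$$
Then $|\mu_t|\le\varepsilon$ and $\int\mu_t\,dK(\cdot|u_t)=0$. Pinsker's inequality and the chain rule give
$$\sum_t\mathrm E_\nu\sup_z\mu_t(z)^2\le2\varepsilon^2\,\mathrm{Ent}\,F=\tfrac\eta2\,\mathrm{Ent}\,F,\tag{8}$$
where $z$ ranges over the support of $K(\cdot|u_t)$.

Consider the law $F(y)K_u(dz)W(dy|z)$. Under it, $z$ has density $WF$ with respect to $K_u$. Given all earlier pairs, $z_t$ has density $1+\mu_t$. Since $(1+\mu)\log(1+\mu)\le\mu+\mu^2$, the chain rule, convexity and (8) give (6).

For (5) we use a sequential coupling in the manner of Marton [22]. Define a law $\Gamma$ by drawing $(z_t,y_t)$, given the earlier pairs, from
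$$\bigl(w_t(z,y)-\mu_t(z)\bigr)K(dz|u_t)\,\nu_t(dy).$$
This measure is nonnegative and has marginals $K(\cdot|u_t)$ and $\nu_t$. Thus $\Gamma$ has marginals $K_u$ and $\nu$. Its density with respect to $K_u(dz)W(dy|z)$ is $F\prod_t(1-\mu_t/w_t)$. Its relative entropy from the probability measure with density $F(y)/WF(z)$ is nonnegative, so
$$-\int\log WF\,dK_u\le\sum_t\mathrm E_\Gamma\log\Bigl(1-\frac{\mu_t}{w_t}\Bigr)\le-\sum_t\mathrm E_\Gamma\frac{\mu_t}{w_t}
=\sum_t\mathrm E_\nu\iint\frac{\mu_t^2}{w_t}\,dK(\cdot|u_t)\,d\nu_t .$$
Now $w_t\ge\frac12$ and (8) give (5).

**Proof of (b).** Divide each cell into $L=\lceil m\kappa^2\rceil$ equal parts. Let $Q_m$ be the uniform mixture of $K(\cdot|u')^{\otimes m}$ over the $ML$ midpoints $u'$. If $u'$ is the midpoint of the part containing $u$, then
$$\mathrm{KL}(K(\cdot|u)\|K(\cdot|u'))=\frac{|u-u'|}{\ell}\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{2\kappa^2}L .$$
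Therefore
$$I_m(\eta)\le\log(ML)+\frac{2m\kappa^2}L\le\log M+4\log(1+m\kappa^2).$$
Both bounds in (7) follow from $M\le\min\{1+2\gamma,\,1+4\gamma^2\}$ and $\kappa\le\min\{\gamma,\frac12\}$. The density in (b) is at most $3^mML$. ∎

### C. An Upper Bound for All Algorithms

**Theorem 1.** *Let (A1)–(A3) hold, and put $b=\log(1+ds)$. Then*
$$R(\mathbb G)\le\min\Bigl\{\tfrac12\log(1+sb)+C,\ \ C\sqrt{sb}\Bigr\}.$$

The idea is that a node emits only $O(b)$ nats per round and must divide them among all the links that it hears. Hence, for some node $j$, little is ever reported about the noise on its outgoing links. We can then give those links a large *common* noise component at small cost. Pooling cannot remove a common noise.

*Proof.* Suppose that an algorithm achieves an exponent larger than $r>0$. Draw the measurements independently and uniformly from $[0,1]$, and run $T$ rounds. Realize each link independently as
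$$u_j(t)\to z_{ij}(t)\to y_{ij}(t),$$
using the splitting $(K,W)$ with $\eta=1$. This does not change the behaviour of the algorithm.

Symbols without a time index denote sequences of length $T$. Let $z_{\bullet i}=(z_{li})_{l\in\mathbb N_i}$ be the variables on the links leaving $i$, and let $z_{i\bullet},y_{i\bullet}$ be those on the links entering $i$. The laws displayed below are conditional on the measurements and the seed. Expectations average over these as well. Define
$$a_i=\prod_{t=1}^T\frac{dK(\cdot|u_i(t))^{\otimes d_i}}{dQ_{d_i}}\bigl(z_{\bullet i}(t)\bigr).$$
This is a function of $z_{\bullet i}$ and $y_{i\bullet}$, bounded in the latter. Multiplying the transition kernels of all rounds shows that $(z,y)$ has law
$$\prod_i a_i\;Q_{d_i}^{\otimes T}(dz_{\bullet i})\,W(dy_{i\bullet}|z_{i\bullet}).\tag{9}$$

*Step 1: choice of a source.* Put $\bar a_i=\int a_i\,W(dy_{i\bullet}|z_{i\bullet})$ and $I_*=\max_{m\le d}I_m(1)\le Cb$. Given $z$, the vectors $y_{i\bullet}$ are independent, with laws $\nu_i=(a_i/\bar a_i)W(\cdot|z_{i\bullet})$. Hence
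$$\sum_i\mathrm E\,\mathrm{KL}(\nu_i\|W(\cdot|z_{i\bullet}))=\sum_i\mathrm E\log a_i-\mathrm E\log\prod_i\bar a_i\le NTI_* .$$
Here $\mathrm E\log a_i\le TI_*$ by conditioning on the past in each round. The subtracted term is a relative entropy, since $\prod_i\bar a_i$ is the density of $z$.

Let $\nu_{ij}$ be the marginal of $\nu_i$ on $y_{ij}$. The reference measure $W(\cdot|z_{i\bullet})$ is a product over $j\in\mathbb N_i$. Summing over all links and averaging over $j$, we find a node $j$ with
$$\sum_{i\in\mathbb N_j}\mathrm E\,\mathrm{KL}(\nu_{ij}\|W(\cdot|z_{ij}))\le TI_* .\tag{10}$$
Fix this $j$ and one neighbour $o\in\mathbb N_j$. Put $H=\mathbb N_j\setminus\{o\}$.

*Step 2: hiding the variables emitted by $j$.* Let $z'=(z_{\bullet l})_{l\ne j}$. Condition on $(z',y_{j\bullet},y_{o\bullet})$, which fixes the sequence $u=u_j$. For $i\in H$ define
$$a_{ij}(y_{ij})=\int a_i\prod_{l\in\mathbb N_i\setminus\{j\}}W(dy_{il}|z_{il}),\qquad F_i=\frac{a_{ij}}{\int a_{ij}\,dP_u}.$$
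The function $a_{ij}$ depends on $z$ only through $z'$. In (9) we have $a_jQ_{d_j}^{\otimes T}(dz_{\bullet j})=\prod_{i\in\mathbb N_j}K_u(dz_{ij})$. So for $i\in H$, the conditional law of $(z_{ij},y_{ij})$ is
$$F_i(y_{ij})\,K_u(dz_{ij})\,W(dy_{ij}|z_{ij}).$$
Moreover, $\nu_{ij}$ has density $F_i/WF_i(z_{ij})$ with respect to $W(\cdot|z_{ij})$. The conditional expectation of $\mathrm{KL}(\nu_{ij}\|W(\cdot|z_{ij}))$ is therefore
$$\mathrm{Ent}\,F_i-\int WF_i\log WF_i\,dK_u\ge\tfrac12\,\mathrm{Ent}\,F_i,$$
by (6). Thus (10) gives
$$\sum_{i\in H}\mathrm E\,\mathrm{Ent}\,F_i\le2TI_* .\tag{11}$$

*Step 3: a network that ignores $j$.* Let $(\tilde K,\tilde W)$ be the splitting for an arbitrary $\eta\in(0,1]$. Take its measure $Q_2$, pass the second coordinate through $\tilde W$, and call the result $\tilde Q$. By data processing,
$$\mathrm{KL}\bigl(\tilde K(\cdot|v)\otimes P_v\,\|\,\tilde Q\bigr)\le I_2(\eta)\qquad\text{for }|v|\le A.\tag{12}$$
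We compare two experiments.

- Under $\mathbb P$, the true network runs. In each round we also draw an unused variable $\tilde z(t)$ from $\tilde K(\cdot|u_j(t))$.
- Under $\tilde{\mathbb P}$, the transmissions of $j$ are discarded. The pairs $(\tilde z(t),y_{oj}(t))$ are i.i.d. with law $\tilde Q$. Each $i\in H$ independently receives $y_{ij}(t)$ from $\tilde W(\cdot|\tilde z(t))$. All other links are unchanged.

By (9), the law of $\Omega=(z',y_{j\bullet},y_{o\bullet},\tilde z)$ under $\mathbb P$ is the product of
$$a_o\prod_{i\notin\mathbb N_j\cup\{j\}}\bar a_i\ \prod_{l\ne j}Q_{d_l}^{\otimes T}(dz_{\bullet l})\ W(dy_{j\bullet}|z_{j\bullet})\prod_{l\in\mathbb N_o\setminus\{j\}}W(dy_{ol}|z_{ol})$$
and
$$\tilde K_u(d\tilde z)\,P_u(dy_{oj})\prod_{i\in H}\int a_{ij}\,dP_u .$$
Under $\tilde{\mathbb P}$ the first factor is the same. The second becomes $\tilde Q^{\otimes T}(d\tilde z,dy_{oj})\prod_{i\in H}\tilde Wa_{ij}(\tilde z)$. The relative entropy between the two joint laws of the measurements, the seed and $\Omega$ is therefore
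$$\mathrm E\log\frac{d(\tilde K_u\otimes P_u)}{d\tilde Q^{\otimes T}}(\tilde z,y_{oj})-\sum_{i\in H}\mathrm E\log\tilde WF_i(\tilde z)\le TI_2(\eta)+2\eta TI_* .\tag{13}$$
For the first term we applied (12) in each round, conditionally on the past. For the second we used (5) and (11), since $\tilde z$ has law $\tilde K_u$ under the conditioning of Step 2.

*Step 4: conclusion.* Let $\mathcal E=\{|x_o(T)-\bar x|\le e^{-rT}\}$. As $T\to\infty$, $\mathbb P(\mathcal E)\to1$ for each of the finitely many choices of $o$. Under $\tilde{\mathbb P}$, the measurement $x_j(0)$ is independent of the pair formed by $x_o(T)$ and the other measurements. Hence $\tilde{\mathbb P}(\mathcal E)\le2Ne^{-rT}$. By (1) and (13),
$$r\le I_2(\eta)+C\eta b .$$
Take $\eta=1/(1+b)$. Then (7) and the inequality $s\le1+sb/\log2$ give the first bound. For the second, take $\eta=\sqrt{s/b}$ if $s\le b$, and use $I_2(\eta)\le Cs/\eta$. If $s>b$, take $\eta=1$, which gives $r\le Cb\le C\sqrt{sb}$. ∎

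### D. From Coarse Sums to Exact Consensus

Both of our algorithms rest on one reduction. Fix a partition of the nodes of $\mathbb K_N$ into groups. An *$(m,\tau,\delta)$-procedure* takes inputs $v_{j1},\dots,v_{jm}\in[0,1)$ at each node $j$ and runs for at most $\tau$ rounds. It gives every node an estimate of $\sum_{j\in\mathcal S}v_{jk}$ modulo 1, for every group $\mathcal S$ and every $k$. When the inputs are i.i.d. uniform, each estimate must have expected error at most $\delta$, measured by $\|\cdot\|$.

**Lemma 2.** *Suppose that $\mathbb K_N$ admits an $(m,\tau,\delta)$-procedure with $\delta<1/22$. Let*
$$0<r<r_0:=\frac m\tau\log\frac1{22\delta}.$$
*For all large $B$, every node can learn the sum of arbitrary $B$-bit integers held by the nodes within $(B\log2)/r$ rounds, with failure probability exponentially small in $B$. Moreover, $R(\mathbb K_N)\ge r_0$.*

*Proof.* We run the procedure $n$ times, with $n$ large. By Bertrand's postulate there is a prime $q$ between $\frac12(22\delta)^{-nm}$ and $(22\delta)^{-nm}$. Draw $e_1,\dots,e_{nm}$ independently and uniformly from $\mathbb Z_q$. For a nonzero $w\in\mathbb Z_q$, the products $e_kw$ are i.i.d. uniform, and
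$$\mathrm E\exp\Bigl(-\frac{\|e_kw/q\|}{4\delta}\Bigr)\le8\delta+\frac1q .$$
Since $8e<22$, Markov's inequality shows that $\sum_k\|e_kw/q\|\le4\delta nm$ has probability at most $(22\delta)^{nm}$. By a union bound we can fix multipliers such that
$$\sum_k\|e_kw/q\|>4\delta nm\qquad\text{for all nonzero }w\in\mathbb Z_q.\tag{14}$$

A node holding an integer $0\le w_j<q/N$ uses the inputs $e_kw_j/q+\zeta_{jk}$ modulo 1. The $\zeta_{jk}$ are i.i.d. uniform dithers taken from the seed. After subtracting the dithers, each node has estimates of $e_kS/q$ modulo 1, where $S=\sum_{j\in\mathcal S}w_j$.

The $n$ runs are independent. By Hoeffding's inequality, the total error for a given node and group exceeds $2\delta nm$ with probability at most $e^{-8n\delta^2}$. Otherwise, (14) shows that minimum-distance decoding recovers $S$. Adding the group sums proves the first claim.

For the second claim, cut the binary expansions of the measurements into consecutive blocks of lengths $B_k=B_0+k$. Stage $k$ sums the $k$th block. If $k=l^2$, it also sums block $\sigma(l)$ again, using the code for length $B_k$. Here $\sigma(l)\le l$ is a fixed sequence that takes every positive integer value infinitely often. Each node forms its state from the most recently decoded sum of each block.

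By the Borel–Cantelli lemma, almost surely only finitely many stages fail, and each wrong sum is later overwritten. From then on, the error after stage $k$ is at most $2^{-(B_1+\dots+B_k)}$. Stage $k+1$ ends by round $(1+o(1))(B_1+\dots+B_k)(\log2)/r$. Hence $R(\mathbb K_N)\ge r$. ∎

In the procedures below, each node also simulates a noisy link from itself. It therefore has one observation of each of the $N$ broadcasts.

### E. The Exponent at Fixed Power

With $g$ groups, each receiver hears a group sum with error of order $\sqrt{N/g}$. Averaging over all $N$ receivers would reduce this to $g^{-1/2}$. The difficulty is to compute $g$ such averages without spending $g$ rounds. We let each receiver report all its values in a single sample from a Riesz product.

**Theorem 2.** *Let (A2) and (A3) hold, and let $D$ be an integer with $3\le D\le\log N$. Suppose that $|\chi(\omega_l)|\ge N^{-1/4}$ at $D$ distinct frequencies $\omega_l$ of the form $\pi3^n/A$, with integers $n\ge0$. Then*
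$$R(\mathbb K_N)\ge\frac12\log\frac D{\log D}-C'.$$

*Proof.* Since $R\ge0$, we may assume that $D$, and hence $N$, exceeds a constant $C'$. Put $m=\lceil\log D\rceil$ and $g=\lfloor D/m\rfloor$. Form $g$ groups, each of size at most $k=\lceil N/g\rceil$. Index the $gm\le D$ desired real sums by $l$, and call them $S_l$.

The function $G(u)=\Pr(u+n>0)$ is continuous and strictly increasing. Put $\Delta=G(A)-G(-A)$, and define transmit and receive nonlinearities by
$$h(v)=G^{-1}\bigl(G(-A)+\Delta v\bigr),\qquad f(y)=\frac{\mathbf 1\{y>0\}-G(-A)}\Delta .$$
For $v\in[0,1]$, the variable $f(h(v)+n)-v$ has mean zero and modulus at most $1/\Delta$. Let
$$\lambda=\frac{\lceil2\pi\sqrt k/\Delta\rceil}{2\pi},\qquad L=\lceil\sqrt N\rceil .$$
A *frame* has three steps.

1. In $m$ rounds, each node broadcasts $h$ of its $m$ inputs. For each $l$, node $i$ adds the values $f(y_{ij})$ over the group and round that belong to $S_l$. It divides the result by $\lambda$ to obtain a phase $\phi_{il}$.
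2. In one round, node $i$ broadcasts a sample $u_i$ from the Riesz product (3) with the $gm$ phases $\phi_{il}$.
3. Each of $L$ designated nodes $o$ computes $Y_{ol}=N^{-1}\sum_ie^{\mathrm i\omega_ly_{oi}}$ from that round. It reports these numbers to all nodes, as described below.

*Accuracy.* Let $\varphi(v)=\mathrm E\exp\bigl(\mathrm i(f(h(v)+n)-v)/\lambda\bigr)$. The random phase here is centered and bounded by $k^{-1/2}$. Hence
$$\mathrm{Re}\,\varphi\ge1-\frac1{2k},\qquad|\mathrm{Im}\,\varphi|\le\frac{k^{-3/2}}6,\qquad|\arg\varphi|\le k^{-3/2}.$$
Given the inputs, the $u_i$ are i.i.d., and
$$z_l:=\mathrm E[2e^{\mathrm i\omega_lu_i}\mid\text{inputs}]=e^{\mathrm iS_l/\lambda}\prod_j\varphi(v_j),$$
where $v_j$ runs over the summands of $S_l$. Thus $|z_l|\ge\frac12$, and $z_l$ has argument $S_l/\lambda+\Theta_l$, where $\Theta_l=\sum_j\arg\varphi(v_j)$. For i.i.d. uniform inputs, $\mathrm E\Theta_l$ is known and $\mathrm{var}\,\Theta_l\le k^{-2}$.

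Consider
$$Z_l=\frac2{L\chi(\omega_l)}\sum_oY_{ol}.$$
Given the $u_i$, its mean is $(2/N)\sum_ie^{\mathrm i\omega_lu_i}$ and its variance is at most $4/(|\chi(\omega_l)|^2LN)\le4/N$. Given the inputs, that mean has expectation $z_l$ and variance at most $4/N$. Hence $\mathrm E|Z_l-z_l|\le3/\sqrt N$.

*Reports.* The real and imaginary parts of each $Y_{ol}$ are rounded to accuracy $1/N$. This changes $Z_l$ by at most $1/\sqrt N$. A report then has $O(\log^2N)$ bits. Each bit is sent as $h(0)$ or $h(1)$ and repeated $C'\log N$ times.

We run $n_0=\lfloor N/L\rfloor$ frames with disjoint sets of designated nodes, and send all reports simultaneously at the end. This takes $C'\log^3N\le n_0$ rounds. By Hoeffding's inequality, all nodes decode all reports correctly except with probability at most $1/N$.

*Estimate.* Each node estimates $S_l$ by $\lambda(\arg Z_l-\mathrm E\Theta_l)$ modulo 1, using the rounded reports. This is well defined because $2\pi\lambda$ is an integer. By (4), the expected error is at most
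$$\lambda\Bigl(\frac{8\pi}{\sqrt N}+\frac1k\Bigr)+\frac1N\le\frac{C'}{\sqrt g}.$$
We have obtained an $(n_0m,\ n_0(m+2),\ C'/\sqrt g)$-procedure. Since $\log g\le m$, Lemma 2 gives
$$R(\mathbb K_N)\ge\frac m{m+2}\log\frac{\sqrt g}{C'}\ge\frac12\log g-C'.$$
Finally, $g\ge D/(4\log D)$. ∎

The *ring lattice* of even degree $d<N$ joins each node of a ring to its $d/2$ nearest nodes on each side.

**Corollary 1.** *Let (A2) and (A3) hold and fix $\rho$. Suppose that, for some $\beta>0$, $|\chi(\omega)|\ge\omega^{-\beta}$ for all large $\omega$. If $\mathbb G$ is a complete graph or a ring lattice, and its degree $d$ is large, then*
$$\tfrac12\log\log d-\tfrac12\log\log\log d-C'\ \le\ R(\mathbb G)\ \le\ \tfrac12\log\log d+C'.$$

*Proof.* The upper bound is Theorem 1. On a complete graph, Theorem 2 applies with $D\ge(\log N)/C'$.

For the ring lattice, put $n=\lfloor d/8\rfloor$ and cut the ring into a chain of consecutive arcs, each with between $n$ and $2n$ nodes. Any two consecutive arcs together form a clique. All arcs run the stages of Lemma 2 simultaneously, at a common rate $r=\frac12\log(\log d/\log\log d)-C'$. Partial sums are passed forward along the chain, and totals are passed back.

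A $B$-bit number known throughout one arc can be delivered to all nodes of the next arc in $C'B/n$ rounds, for large $B$. To do so, each of $n$ nodes sends one piece, using a code of fixed positive rate and exponentially small error probability. After each block summation, all arcs simultaneously make one forward and one backward transfer. Every total then arrives at most $2N$ stages late, which does not affect the exponent. The argument of Lemma 2 gives $1/R(\mathbb G)\le1/r+C'/n$, and hence $R(\mathbb G)\ge r-C'$. ∎

For fixed $d$, the algebraic connectivity of the ring lattice tends to zero as $N$ grows. Yet under the hypotheses of Corollary 1, its exponent is optimal to leading order among all graphs of maximum degree $d$.

### F. The Exponent at Low Power

At low power the receivers pool their observations by repeatedly doubling a common phase. No condition on $\chi$ is needed.

**Theorem 3.** *Let (A2) and (A3) hold. For every $N$ larger than an absolute constant,*
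$$c\sqrt{\frac N{\log N}}\le\liminf_{\rho\to0}\frac{R(\mathbb K_N)}{\rho J}\le\limsup_{\rho\to0}\frac{R(\mathbb K_N)}{\rho J}\le C\frac{\Lambda^2}J\sqrt N .$$

*Proof.* The upper bound follows from Theorem 1, because $b\le Ns$.

*Reduction to Gaussian broadcasts.* An *ideal broadcast of strength $\gamma$* delivers a number $v\in[-1,1]$ to each receiver with independent $\mathcal N(0,1/\gamma)$ noise. We claim that, for fixed $\gamma$, it can be emulated in $\lceil8\gamma/(\rho J)\rceil$ rounds. The total variation error tends to zero as $\rho\to0$, uniformly in $v$.

Let $\psi=-p'/p$. The function $u\mapsto\mathrm E\psi(u+n)$ is continuous. As $u\to0$,
$$\mathrm E\psi(u+n)=Ju+o(u),\qquad\mathrm{var}\,\psi(u+n)\to J,$$
and the third absolute moments stay bounded. For Gaussian noise this is immediate. Otherwise $\psi$ is bounded, and it follows from the continuity of translations of $p$ and $p'$ in $L^1$.

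For small $\rho$ we can therefore choose $h(v)\in[-A,A]$ with $\mathrm E\psi(h(v)+n)=JAv/2$. The sender repeats $h(v)$, and each receiver averages $2\psi(y)/(JA)$. By the Berry–Esseen theorem, the error of this average converges in law to $\mathcal N(0,1/(2\gamma))$, uniformly in $v$. The receiver then adds its own $\mathcal N(0,1/(2\gamma))$ noise. Convolution with a Gaussian turns weak convergence into convergence in total variation, which proves the claim.

*The procedure.* Put $\delta=1/100$ and $g=\lceil\sqrt{N/\log N}\,\rceil$. Form $g$ groups of size at most $k=\lceil N/g\rceil$, with one input per node. Let $L$ be the largest integer with $2^L\le\delta\sqrt N/10$, and put $\lambda=2^L/(2\pi)$.

All nodes first broadcast their inputs with strength $2k/\lambda^2\le C/g$. The groups are then treated one after another. For a group with sum $S$, node $i$ adds the values received from that group and divides by $\lambda$ to obtain $\phi_i^0$. This equals $S/\lambda$ plus Gaussian noise of variance at most $\frac12$.

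For $l=0,\dots,L$, every node broadcasts $\cos\phi_i^l$ and $\sin\phi_i^l$ with strength $C_0/N$. By averaging what it receives, node $i$ obtains $Z_l+\xi_i^l$, where
$$Z_l=\frac1N\sum_je^{\mathrm i\phi_j^l}$$
and the $\xi_i^l$ are independent circular Gaussians with variance $1/C_0$ per component. For $l<L$ it sets
$$\phi_i^{l+1}=2\arg(Z_l+\xi_i^l).$$
Its estimate of $S$ modulo 1 is $\arg(Z_L+\xi_i^L)/(2\pi)$. By (4), we can fix an absolute constant $C_0$ such that $\mathrm E\angle(z+\xi,z)\le\delta$ whenever $|z|\ge\frac12$.

*Accuracy.* Let $\mu_l$ be the conditional mean of $Z_l$ given the inputs and $Z_0,\dots,Z_{l-1}$. Put $\Delta_l=Z_l-\mu_l$. The summands of $Z_l$ are conditionally independent, so $\mathrm E|\Delta_l|^2\le1/N$.

The number $\mu_0$ has argument $S/\lambda$ and modulus at least $e^{-1/4}>\frac34$. If $|Z_l|\ge\frac12$, reflection symmetry shows that $\mu_{l+1}$ has argument $2\arg Z_l$ and modulus at least $1-2\delta>\frac34$.

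Outside an event of probability at most $16(L+1)/N$, all $|\Delta_l|\le\frac14$. In that case all $|Z_l|\ge\frac12$ by induction, and (4) gives $\angle(Z_l,\mu_l)\le5|\Delta_l|$. Since $2^L/\lambda=2\pi$,
$$\angle(Z_L,e^{2\pi\mathrm iS})\le5\sum_{l=0}^L2^{L-l}|\Delta_l| .$$
The right side has expectation at most $10\cdot2^L/\sqrt N\le\delta$. For large $N$, the expected error of each estimate is therefore at most
$$\frac{2\delta}{2\pi}+\frac{16(L+1)}N\le\frac\delta2 .$$

*Duration.* Each node makes finitely many ideal broadcasts, of total strength at most
$$\frac Cg+\frac{2g(L+1)C_0}N\le C\sqrt{\frac{\log N}N}.$$
For small $\rho$, emulating them gives a $(1,\tau,\delta)$-procedure with $\tau\le C\sqrt{(\log N)/N}\,/(\rho J)$. Lemma 2 completes the proof. ∎

## V. Examples

Laplace noise has $\chi(\omega)=(1+\omega^2/\Lambda^2)^{-1}$, so Corollary 1 applies.

The two-sided Pareto density $\frac\alpha2(1+|x|)^{-1-\alpha}$, a family also used in [5], satisfies (A2) with $\Lambda=1+\alpha$. Two integrations by parts give $\chi(\omega)\sim\alpha(1+\alpha)\omega^{-2}$. Corollary 1 therefore applies for every $\alpha>0$, including $\alpha\le1$, where the noise has no mean.

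Symmetric stable laws satisfy (A2) and have $\chi(\omega)=e^{-|\gamma\omega|^\alpha}$. For them, Theorem 2 applies with $D$ of order $\log\log N$.

Table I collects the results. Its last column is the constant in the upper bound of Theorem 3.

**Table I. The convergence exponent of the complete graph**

| Noise | $R(\mathbb K_N)$ at fixed power, as $N\to\infty$ | $\Lambda^2/J$ |
|---|---|---|
| Laplace | $(\frac12+o(1))\log\log N$ | $1$ |
| Two-sided Pareto | $(\frac12+o(1))\log\log N$ | $1+2/\alpha$ |
| Cauchy | between $(\frac12-o(1))\log\log\log N$ and $\frac12\log\log N+O(1)$ | $2$ |
| Gaussian | the same bounds as for Cauchy noise | $1$ |

## VI. Conclusions

We have bounded the speed of every consensus algorithm on the channel of [1], for noise that is Gaussian or has a Lipschitz log-density. When the characteristic function decays no faster than polynomially, the exponent of a complete graph at fixed power is $(\frac12+o(1))\log\log N$. In the low-power limit it is $\rho J\,N^{1/2+o(1)}$ for every noise law in our class. In both regimes, cooperation among receivers improves on separate decoding by an unbounded factor, and the cut-set bound is loose by an unbounded factor.

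Two gaps remain. At fixed power we have not determined the order of the exponent for Cauchy, other stable, or Gaussian noise. At low power our bounds differ by a factor of order $\sqrt{\log N}$. Our algorithms also use long blocks, large constants and knowledge of the network and the noise law, and we do not know whether a simple recursion can attain the same exponents.

## References

[1] S. Dasarathan, C. Tepedelenlioğlu, M. K. Banavar and A. Spanias, "Robust consensus in the presence of impulsive channel noise," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," *IEEE Trans. Signal Process.*, vol. 59, 2011.

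[4] D. Jakovetić, M. Vuković, D. Bajović, A. K. Sahu and S. Kar, "Distributed recursive estimation under heavy-tail communication noise," *SIAM J. Control Optim.*, vol. 61, 2023.

[5] D. Bajović, D. Jakovetić, S. Kar and M. Vuković, "Tackling heavy-tailed noise in distributed estimation: Asymptotic performance and tradeoffs," arXiv:2603.20728.

[6] R. Carli, G. Como, P. Frasca and F. Garin, "Distributed averaging on digital erasure networks," *Automatica*, vol. 47, 2011.

[7] R. T. Sukhavasi and B. Hassibi, "Tree codes improve convergence rate of consensus over erasure channels," *Proc. IEEE CDC*, 2012.

[8] O. Ayaso, D. Shah and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

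[10] S.-W. Jeon, C.-Y. Wang and M. Gastpar, "Computation over Gaussian networks with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303.

[12] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] J. Liu, R. van Handel and S. Verdú, "Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity," *Proc. IEEE ISIT*, 2017.

[14] R. G. Gallager, "Finding parity in a simple broadcast network," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[15] N. Goyal, G. Kindler and M. Saks, "Lower bounds for the noisy broadcast problem," *SIAM J. Comput.*, vol. 37, 2008.

[16] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

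[17] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[18] A. Zygmund, *Trigonometric Series*, vol. I, Cambridge University Press, 1959.

[19] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[20] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[21] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014, ch. 5.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
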